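# The Price of Synchronising a Team in CTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krebs, Meier, and Virtema showed that on teams with at most $k$ members, the asynchronous meaning of a CTL formula is expressed synchronously by the disjunction of $k$ copies of the formula. We determine how far the number of copies can be reduced over finite Kripke structures. Up to a factor of two, the possible optimal numbers are exactly the nondecreasing, subadditive, lower semicomputable functions of $k$ with initial value one. We also give an exact characterisation. Whether a bounded number of copies suffices is $\Sigma^0_2$-complete, and whether all $k$ copies are always needed is $\Pi^0_2$-complete. For translations of unrestricted shape we prove two tight bounds: size $\Theta(k)$ for $\mathsf{EF}p$, and size $\Theta(\log k)$ for another explicit formula.

## I. Introduction

Computation tree logic CTL describes the possible futures of one state of a system. In team semantics, which goes back to Hodges [6], a formula is evaluated on many states together. Krebs, Meier, and Virtema [8] combined the two ideas and obtained two semantics. Under the asynchronous one, each member of a team has its own clock. Under the synchronous one, all members share a clock. Thus $\mathsf{EF}p$ says either that every member can reach $p$, or that all members can reach $p$ at the same moment.

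The two semantics are linked by a theorem on $k$-definability [8, Section IV], [9]. A disjunction splits a team, and the semantics agree on singletons. So a team with at most $k$ members satisfies $\varphi$ asynchronously if and only if it synchronously satisfies

$$\underbrace{\varphi\lor\dots\lor\varphi}_{k}.$$

This translation spends one clock on each member. In this article we ask how many clocks are really needed, and whether a translation of another shape can be shorter.

*Related work.* The journal version [9] of [8] retains the $k$-definability theorem. We know of no earlier study of the optimal number of disjuncts. A different synchronising extension of CTL is due to Chatterjee and Doyen [1].

One disjunct always suffices exactly when the formula is *flat*, or 1-coherent in the sense of Kontinen [7]. Virtema et al. [14] study coherence for team-based LTL, and show that 1-coherence is undecidable for an extension with inclusion atoms and Boolean disjunction. Our constructions use no additional atoms or connectives. An operator that makes formulas flat is investigated by Durand et al. [2].

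Lower bounds on formula size in modal and propositional team logics have been obtained by Hella et al. [3] and by Lück and Vilander [10]. The dimensions of [3], [4] measure the whole family of satisfying teams, whereas we count the satisfying subteams needed to cover one team. Our characterisation resembles in form that of the entropies of multidimensional shifts of finite type by Hochman and Meyerovitch [5].

Two ingredients of the main construction are borrowed. Checking a computation by questioning two processes that cannot communicate is an idea of Peterson and Reif [11] and of Pnueli and Rosner [12]. Representing a common choice by a common point in time comes from the PSPACE-hardness proof in [8].

*Results.* As in [8], all structures and teams are finite. Let $d_\varphi(k)$ be the least number of copies of $\varphi$ that works for all teams with at most $k$ members. We show that the functions $d_\varphi$ are exactly the covering profiles of computable sequences of finite simplicial complexes (Theorem 5). Consequently, the evident necessary conditions on $d_\varphi$ are sufficient up to a factor of two (Theorem 11). The rates $k/\log k$, $\sqrt k$, and $\log^*k$ all occur. For $0\le\alpha\le1$, the rate $k^\alpha$ occurs if and only if $\alpha$ is lower semicomputable. We also classify three associated decision problems (Theorem 13).

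These results concern the disjunctive translation. For arbitrary translations we show that $\mathsf{EF}p$ requires $k$ occurrences of $p$, so the translation of [8] is optimal in the worst case. We also exhibit a formula whose shortest translations have logarithmic size (Theorem 4).

*Structure of the paper.* Section II fixes notation, and Section III records basic properties of $d_\varphi$. Section IV treats arbitrary translations. Section V contains the main construction, and Section VI applies it to decision problems. We end with open questions.

## II. Preliminaries

### A. Computability

A function $f$ on the positive integers is *lower semicomputable* if $\{(k,t)\mid t\le f(k)\}$ is recursively enumerable (r.e.). A real number is lower semicomputable if the set of rationals below it is r.e. Given an index of an r.e. set, emptiness is $\Pi^0_1$-complete, finiteness is $\Sigma^0_2$-complete, and infinity is $\Pi^0_2$-complete under computable many-one reductions [13].

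### B. Temporal Logic

Formulas are given by

$$\varphi::=\top\mid\bot\mid p\mid\neg p\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\mathsf{PX}\varphi\mid\mathsf P[\varphi\,\mathsf U\,\varphi]\mid\mathsf P[\varphi\,\mathsf W\,\varphi],$$

where $\mathsf P\in\{\mathsf E,\mathsf A\}$ and $p$ comes from a countably infinite supply of propositions. We put $\mathsf{PF}\varphi=\mathsf P[\top\,\mathsf U\,\varphi]$ and $\mathsf{PG}\varphi=\mathsf P[\varphi\,\mathsf W\,\bot]$. We write $\neg\varphi$ for the negation normal form of the classical negation. The size $|\varphi|$ is the number of nodes of the syntax tree.

A Kripke structure has finitely many labelled states and a total transition relation. Classical satisfaction at a state is written $w\models\varphi$.

A *team* is a finite multiset of states, written as a tuple $T=(t_1,\dots,t_n)$. For a set $I$ of indices, $T_I=(t_i)_{i\in I}$ is a *subteam*. A *run* from $T$ is a sequence $T^0=T,T^1,\dots$ in which every member follows one edge in every step.

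**Definition** (Team semantics [8], [9]). We write $T\models^a\varphi$ if every member of $T$ satisfies $\varphi$ classically. The synchronous relation $\models^s$ is defined as follows.

- A literal or constant holds if it holds at every member.
- $\alpha\land\beta$ holds if both conjuncts hold.
- $\alpha\lor\beta$ holds if $T$ can be partitioned into a subteam satisfying $\alpha$ and a subteam satisfying $\beta$. Either part may be empty.
- $\mathsf E$ and $\mathsf A$ quantify over the runs from $T$. A run satisfies $\mathsf X\alpha$ if $T^1\models^s\alpha$. It satisfies $\alpha\,\mathsf U\,\beta$ if some $T^t$ satisfies $\beta$ and all earlier teams satisfy $\alpha$. It satisfies $\alpha\,\mathsf W\,\beta$ if it satisfies $\alpha\,\mathsf U\,\beta$ or all its teams satisfy $\alpha$.

The memberwise description of $\models^a$ is stated as a corollary in [8]. We take it as the definition. Unless we say otherwise, satisfaction by a team means synchronous satisfaction.

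**Proposition 1** ([8]). *The empty team satisfies every formula. A singleton team satisfies $\varphi$ if and only if its member does so classically. If $T\models^s\varphi$, then $T_I\models^s\varphi$ for every $I$ (downward closure).*

In particular, $T\models^s\varphi$ implies $T\models^a\varphi$. The formula $\varphi$ is *flat* if the converse always holds. Literals and constants are flat. Since members choose their paths independently, flatness is preserved by $\land$, $\lor$, $\mathsf{EX}$, $\mathsf{AX}$, and $\mathsf{AG}$.

## III. Properties of Translations

**Definition.** A formula $\psi$ is a *$k$-translation* of $\varphi$ if $T\models^s\psi\Leftrightarrow T\models^a\varphi$ for all teams with at most $k$ members, in all Kripke structures. Let $\mathrm{size}_\varphi(k)$ be the least size of a $k$-translation. Let $d_\varphi(k)$ be the least $m\ge1$ for which the disjunction of $m$ copies of $\varphi$ is a $k$-translation.

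By Proposition 1, $d_\varphi(k)$ is the least $m\geq1$ such that every team $T\models^a\varphi$ with at most $k$ members can be partitioned into at most $m$ subteams that satisfy $\varphi$ synchronously.

The $k$-definability theorem gives $d_\varphi(k)\le k$. In the arXiv text of [8], the statements of Section IV interchange the two semantics. We follow the proofs there and the statements in [9].

Call a function $f$ on the positive integers *admissible* if it is integer-valued, nondecreasing, and lower semicomputable, with $f(1)=1$ and $f(k+l)\le f(k)+f(l)$.

**Lemma 2.** *Every function $d_\varphi$ is admissible.*

*Proof.* Monotonicity and $d_\varphi(1)=1$ are clear. For subadditivity, divide a team into parts with at most $k$ and $l$ members, and partition each part. Finally, synchronous satisfaction on a given structure is decidable, so the least number of parts for a given team is computable. Enumerating all structures and teams approximates $d_\varphi$ from below. ∎

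## IV. Succinctness

We first allow translations of any shape. The lower bounds use teams whose members all reach $p$, but at different times.

Let $S_1$ consist of one unlabelled state $a$ with a loop. Let $S_2$ extend $S_1$ by a state $b$, labelled $g$, and edges $a\to b\to a$. In both structures every state is a successor of $a$, and $p$ holds nowhere.

Fix $S\in\{S_1,S_2\}$ and $k\geq1$. The structure $S\times\mathbb Z_k$ has an edge $(s,i)\to(s',i+1)$ whenever $s\to s'$. The state $(s,i)$ carries the labels of $s$, and also $p$ if $i=0$. We call $s$ its *shadow* and $i$ its *phase*.

A team *deceives* $\psi$ if its phases are pairwise distinct, it satisfies $\psi$, and none of its shadows satisfies $\psi$ in $S$. Let $N(\psi)$ be the largest size of such a team. Note that distinct phases stay distinct along runs.

**Lemma 3.** *We have $N(p)\le1$, and $N$ is zero on all other literals and on constants. If $\psi$ has immediate subformulas $\alpha$ and $\beta$, then*

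$$N(\psi)\le |S|\cdot\big(N(\alpha)+N(\beta)\big),$$

*where $N(\beta)$ is omitted for a unary operator.*

*Proof.* The first sentence is immediate. Subteams of deceiving teams are deceiving. It therefore suffices to prove $|T|\le N(\alpha)+N(\beta)$ for a nonempty team $T$ that deceives $\psi$ and has a single shadow $s$.

If $\psi$ is a conjunction, $T$ deceives a conjunct that fails at $s$. If $\psi$ is a disjunction, $T$ splits into a team deceiving $\alpha$ and a team deceiving $\beta$. If $\psi=\mathsf{EX}\alpha$, the witnessing successor team deceives $\alpha$.

Suppose $\psi$ begins with $\mathsf A$. Take a path from $s$ in $S$ that violates the path formula, and let all members follow it. The resulting run satisfies the path formula. Since $\mathsf X$, $\mathsf U$, and $\mathsf W$ are monotone in their arguments, at some time an immediate subformula holds for the team and fails at its shadow. That team deceives the subformula.

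Finally, let $\psi$ be $\mathsf E[\alpha\,\mathsf U\,\beta]$ or $\mathsf E[\alpha\,\mathsf W\,\beta]$. Then $s\not\models\beta$, so we are done if $T$ satisfies $\beta$. Otherwise $T$ satisfies $\alpha$ and has a successor team satisfying $\psi$. We are done again if $s\not\models\alpha$. So assume $s\models\alpha$. Then no successor of $s$ satisfies $\psi$.

- Let $s=a$. The loop at $a$ rules out weak until. For until, all states of $S$ fail $\psi$, and hence fail $\beta$. The team that satisfies $\beta$ on the witnessing run therefore deceives $\beta$. This completes the proof for shadow $a$.
- Let $s=b$. The successor team has shadow $a$ and deceives $\psi$, so the bound just proved applies. ∎

Define

$$\rho:=\mathsf{AG}\big((g\land\mathsf{AX}\neg g)\lor(\neg g\land\mathsf{EX}g\land\mathsf{EX}\neg g)\big),\qquad \lambda:=\rho\land\mathsf{AG}\,\mathsf{EF}p.$$

**Theorem 4.**

1. *Every $k$-translation of $\mathsf{EF}p$ contains at least $k$ occurrences of $p$. Hence $\mathrm{size}_{\mathsf{EF}p}(k)=\Theta(k)$.*
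2. *We have $\mathrm{size}_\lambda(k)=\Theta(\log k)$, although $d_\lambda(k)=k$.*

*Proof.* Let $T=((a,i))_{i\in\mathbb Z_k}$.

(1) Take $S=S_1$. Then $T\models^a\mathsf{EF}p$ and $a\not\models\mathsf{EF}p$, so $T$ deceives every $k$-translation $\psi$. By Lemma 3, $N(\psi)$ is at most the number of occurrences of $p$ in $\psi$. The disjunctive translation gives the matching upper bound.

(2) Take $S=S_2$. In the same way, $T$ deceives every $k$-translation $\psi$ of $\lambda$. Lemma 3 gives $N(\psi)\le2^{|\psi|}$ by induction, so $|\psi|\ge\log_2k$. No two members of $T$ can reach $p$ simultaneously, so $d_\lambda(k)=k$.

For the upper bound we use one subformula at different times for different halves of the team. Put

$$\psi_0:=\mathsf{EF}p,\qquad\psi_{m+1}:=\mathsf{EX}\,\mathsf{EG}(g\lor\psi_m).$$

We claim that every team of at most $2^m$ states, each satisfying $\lambda\land\neg g$, satisfies $\psi_m$. For $m=0$ this follows from Proposition 1. For $m+1$, divide the team into two halves of size at most $2^m$. Move one half to $g$-states and the other to $\neg g$-states. Afterwards let every member alternate between $g$ and $\neg g$, as $\rho$ permits. At every positive time, the members in $\neg g$-states form one half, and they still satisfy $\lambda$. By induction they satisfy $\psi_m$, which proves the claim.

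Conversely, at a state satisfying $\rho$, the formula $\psi_m$ classically implies $\mathsf{EF}p$. This follows by induction, because every infinite path contains a $\neg g$-state.

Now consider $\rho\land\mathsf{AG}(g\lor\psi_m)$, which has size $O(m+1)$. By the claim and the flatness of $\rho$, it holds for every team $T'\models^a\lambda$ with at most $2^m$ members. If a state satisfies it, then every reachable $\neg g$-state satisfies $\mathsf{EF}p$, and every reachable $g$-state has such a successor. So that state satisfies $\lambda$. The formula is therefore a $2^m$-translation of $\lambda$. ∎

Part (1) implies that no single formula translates $\mathsf{EF}p$ on all finite teams. This is the conjecture of [8], read with the correction noted in Section III. We claim no priority for this qualitative consequence.

## V. The Number of Disjuncts

A *complex* $\Delta$ is a family of subsets, called *faces*, of a finite nonempty vertex set. It is closed under subsets and contains all singletons. For a set $U$ of vertices, let $\mathrm{cov}_\Delta(U)$ be the least number of faces covering $U$. The *profile* of a sequence $(\Delta_e)_{e\in\mathbb N}$ of complexes is

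$$P(k):=\max\{\mathrm{cov}_{\Delta_e}(U)\mid e\in\mathbb N,\ U\text{ a set of vertices of }\Delta_e,\ 1\le|U|\le k\}.$$

**Theorem 5.** *A function equals $d_\varphi$ for some CTL formula $\varphi$ if and only if it is the profile of a computable sequence of complexes. The formula can be computed from a program for the sequence.*

One direction is easy. Given $\varphi$, enumerate all structures with a nonempty team $T$. If $T\models^a\varphi$, output the complex $\{I\mid T_I\models^s\varphi\}$. Otherwise output the one-vertex complex. This sequence has profile $d_\varphi$.

For the other direction, a member of a team will represent a vertex of some $\Delta_e$ together with the computation of $\Delta_e$. The difficulty is that $d_\varphi$ ranges over *all* structures. A team may mix correct computations for different inputs with arbitrarily many incorrect ones, and these must not cost any extra disjuncts. We therefore construct a formula that can handle unboundedly many unrelated blocks of a team within one disjunct.

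### A. Derived Connectives

We use finitely many *sorts*, one of which is $z$. Each sort has its own proposition. In formulas, the name of a sort abbreviates the conjunction of its proposition with the negations of all other sort propositions. Thus a state has at most one sort.

A structure is *forked* if every state has a successor of sort $z$ and a successor not of sort $z$. Define

$$\alpha\mathbin{\triangledown}\beta:=\mathsf E[\alpha\,\mathsf U\,(z\lor\beta)],\qquad \mathit{one}:=\mathsf{AX}\,\mathsf E[\neg z\,\mathsf U\,z],$$

$$\langle\alpha,\beta\rangle:=(\mathit{one}\land\alpha)\lor(\mathit{one}\land\beta).$$

**Lemma 6.** *Let $T$ be a team of a forked structure.*

1. *If $T$ satisfies $\alpha$ or satisfies $\beta$, then it satisfies $\alpha\mathbin{\triangledown}\beta$. The converse holds if no member has sort $z$.*
2. *$T$ satisfies $\mathit{one}$ if and only if $|T|\le1$.*
3. *If $|T|=2$, then $T$ satisfies $\langle\alpha,\beta\rangle$ if and only if one member satisfies $\alpha$ and the other satisfies $\beta$.*

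*Proof.* (1) If $\beta$ holds, the until is fulfilled at once. If $\alpha$ holds, move all members to $z$-states. Conversely, the until requires $\alpha$ or $z\lor\beta$ at time zero.

(2) Every single state satisfies $\mathsf E[\neg z\,\mathsf U\,z]$. A team with at least two members has a successor team containing both a $z$-state and a state not of sort $z$. That team satisfies neither $z$ nor $\neg z$.

(3) By (2), both parts of the split are singletons. ∎

Part (2) distinguishes $(w)$ from $(w,w)$. Multiplicities therefore matter, contrary to a corollary in [8, Section III], which we do not use.

### B. Processing a Team in Blocks

Let $Q$ consist of seven sorts, called *registers*. The *control graph* on $Q$ has the edges

$$\mathit{idle}\to\mathit{start}\to\mathit{lead}\to\mathit{last}\to\mathit{done}\to\mathit{idle},$$

$$\mathit{idle}\to\mathit{test}\to\mathit{off}\to\mathit{idle},$$

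and loops at $\mathit{idle}$, $\mathit{lead}$, $\mathit{done}$, and $\mathit{off}$. A *control state* is a state whose sort is a register. With $q,q'$ ranging over $Q$, put

$$\mathit{frame}:=\mathsf{EX}z\land\mathsf{EX}\neg z\land\bigwedge_{q}\Big(\neg q\lor\Big(\bigwedge_{q\to q'}\mathsf{EX}q'\land\bigwedge_{q\not\to q'}\mathsf{AX}\neg q'\Big)\Big).$$

A structure is *framed* if all its states satisfy this formula. A framed structure is forked. From each of its control states one can follow every walk of the control graph that starts at the state's register. Every edge between control states respects the control graph.

Given formulas $\theta$ and $\gamma$, let $\mathit{guard}$ be the conjunction of $\bigvee_{q\in Q}q$ and the following three formulas:

$$\neg\mathit{start}\mathbin{\triangledown}(\neg\mathit{test}\land\neg\mathit{off}),\tag{G1}$$

$$\neg\mathit{test}\mathbin{\triangledown}\Big(\mathsf{EF}\theta\lor\bigvee_{q\in Q\setminus\{\mathit{lead},\mathit{test}\}}q\Big),\tag{G2}$$

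$$\neg\mathit{last}\mathbin{\triangledown}(\mathsf{EF}\gamma\lor\mathit{off}\lor\mathit{done}).\tag{G3}$$

By Lemma 6 and downward closure, these formulas have the following meaning for a team of control states in a framed structure.

- (G1): If a member is in $\mathit{start}$, then none is in $\mathit{test}$ or $\mathit{off}$.
- (G2): If a member is in $\mathit{test}$, then the members in $\mathit{lead}$ or $\mathit{test}$ together satisfy $\mathsf{EF}\theta$.
- (G3): If a member is in $\mathit{last}$, then the members outside $\mathit{off}$ and $\mathit{done}$ together satisfy $\mathsf{EF}\gamma$.

Define

$$\Phi(\theta,\gamma):=\mathit{idle}\land\mathsf{AG}\,\mathit{frame}\land\mathsf{EF}\big(\mathit{idle}\land\mathsf E[\mathit{guard}\,\mathsf U\,\mathit{done}]\big).$$

Intuitively, $\theta$ certifies that two members are unrelated, and $\gamma$ is a condition that related members must meet together.

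**Lemma 7** (Blocks). *Let $T=(t_1,\dots,t_n)$, $n\ge1$, be a team of idle states in a framed structure.*

1. *There is a team $H=(h_1,\dots,h_n)$ of idle states with the following property. Suppose $I\subseteq\{1,\dots,n\}$ is partitioned into blocks such that $H_B\models^s\gamma$ for every block $B$, and $(h_i,h_j)\models^s\theta$ whenever $i$ and $j$ lie in different blocks. Then $T_I\models^s\Phi(\theta,\gamma)$.*
2. *If $T\models^s\Phi(\theta,\gamma)$, then $T\models^s\mathsf{EF}\gamma$, or $(t_i,t_j)\models^s\mathsf{EF}\theta$ for some $i\ne j$.*

*Proof.* (1) Consider the finite graph of all $n$-tuples of control states, with synchronous steps as edges. Choose a strongly connected component that is reachable from $T$ and that no edge leaves. Every register leads to $\mathit{idle}$, where a member can wait. Hence the component contains a tuple $H$ of idle states.

This tuple has the following *return property*: for every index set $J$, any team reached from $H_J$ through control states can return to $H_J$. Indeed, extend the run to all $n$ coordinates by arbitrary moves through control states. The extended run stays in the component, so it can be continued to $H$.

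Since $T_I$ can reach $H_I$, it suffices to give a run from $H_I$ satisfying $\mathit{guard}\,\mathsf U\,\mathit{done}$. The run has one round for each $i\in I$. At the beginning of a round, all members are in $\mathit{idle}$ or $\mathit{done}$. The round for $i$ proceeds as follows, with all members not mentioned keeping their registers.

- Member $i$ moves to $\mathit{start}$ and then to $\mathit{lead}$.
- One after another, each idle member $j$ outside the block of $i$ moves to $\mathit{test}$ and then to $\mathit{off}$.
- Member $i$ moves to $\mathit{last}$.
- Member $i$ moves to $\mathit{done}$, and all members in $\mathit{off}$ move to $\mathit{idle}$.

Condition (G1) clearly holds throughout. When $j$ is in $\mathit{test}$, the members in $\mathit{lead}$ or $\mathit{test}$ are exactly $i$ and $j$. They can return to $(h_i,h_j)$, so (G2) holds. When $i$ is in $\mathit{last}$, the members outside $\mathit{off}$ and $\mathit{done}$ form a subset $J$ of its block. They can return to $H_J$, which satisfies $\gamma$ by downward closure. So (G3) holds. After the final round, all members are in $\mathit{done}$.

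(2) Take a run that witnesses the until and starts in an idle team reachable from $T$. Up to the time when the until is fulfilled, it uses only control states and thus respects the control graph.

The register $\mathit{done}$ is entered only from $\mathit{last}$. Let $t$ be the first time at which some member $i$ is in $\mathit{last}$. No member is in $\mathit{done}$ at any time up to and including $t$, so the guard holds at all these times. Member $i$ was in $\mathit{start}$ at some time $s<t$, and in $\mathit{lead}$ at all times strictly between $s$ and $t$.

If no member is in $\mathit{off}$ at time $t$, then (G3) shows that the whole team satisfies $\mathsf{EF}\gamma$ at that time. Hence so does $T$.

Otherwise some member $j$ is in $\mathit{off}$ at time $t$. By (G1), it was in neither $\mathit{test}$ nor $\mathit{off}$ at time $s$. It was therefore in $\mathit{test}$ at some time strictly between $s$ and $t$. By (G2) and downward closure, members $i$ and $j$ satisfied $\mathsf{EF}\theta$ at that time. Hence so does $(t_i,t_j)$. ∎

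Note that $H$ is chosen before $I$. This will allow us to partition $T$ by looking at $H$.

### C. Encoding a Sequence of Complexes

Fix a computable sequence $(\Delta_e)$ with profile $P$. Choose a deterministic Turing machine $M$ with one two-way infinite tape that behaves as follows.

The machine starts on a blank cell $o$, followed by $1^e$, with all other cells blank. It computes $\Delta_e$ and a list $D_1,D_2,\dots$ of its faces. It then *announces* each vertex $v$ exactly once. This means that it enters a special state while reading a blank in cell $o$, with the symbol $\bullet$ in exactly those cells $o+j$ for which $v\in D_j$. It is never otherwise in the special state. Finally it halts, and the halting configuration repeats forever.

Write configurations over the usual alphabet $\Gamma$ of tape symbols and state–symbol pairs. Let $\square$ be the blank. Let $\iota$ and $\kappa$ be the letters for the initial state and the special state, respectively, reading a blank. The configuration at time $t$ is a map $C^{o,e}_t\colon\mathbb Z\to\Gamma$. There is a local rule $\delta\colon\Gamma^3\to\Gamma$ such that

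$$C^{o,e}_{t+1}(j)=\delta\big(C^{o,e}_t(j-1),\,C^{o,e}_t(j),\,C^{o,e}_t(j+1)\big).$$

The sorts are $z$, the registers, a further sort $\mathit{sp}$, and the letters of $\Gamma$. We use two more propositions, $p$ and $\mathit{up}$. Put $L:=\bigvee_{a\in\Gamma}a$.

A *spine* of a state $u$ is an infinite path $s_0,s_1,\dots$ of sort $\mathit{sp}$ that starts at a successor of $u$. A *row at level $t$* of this spine is an infinite path $x_t,x_{t+1},\dots$ of letter states that starts at a successor of $s_t$. We say that $x_j$ lies in *column* $j$. It is reached from $s_0$ in $j+1$ steps, whatever the level. A row is *upper* if $\mathit{up}$ holds throughout, and *lower* if $\neg\mathit{up}$ holds throughout.

The following formulas describe a single member:

$$\begin{aligned}
\sigma&:=\mathit{sp}\land\mathsf{EX}\,\mathsf{EG}(L\land\mathit{up})\land\mathsf{EX}\,\mathsf{EG}(L\land\neg\mathit{up}),\\
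\mathit{init}&:=\mathsf{EX}\,\mathsf E\big[\square\,\mathsf U\,(\iota\land\mathsf{EX}\,\mathsf E[1\,\mathsf U\,\mathsf{EG}\,\square])\big],\\
\mathit{out}&:=\mathsf{EX}\Big(L\land\mathsf{EX}\,\mathsf E\big[L\,\mathsf U\,(\kappa\land\mathsf{EG}(L\land(\neg{\bullet}\lor p)))\big]\Big),\\
\omega&:=\mathsf{EX}\big(\mathit{init}\land\mathsf E[\sigma\,\mathsf U\,(\mathit{out}\land\mathsf{EG}\,\sigma)]\big).
\end{aligned}$$

Classically, $u\models\omega$ says that $u$ has a spine with the following rows:

- an upper and a lower row at every level;
- an *initial row* at level $0$, which spells $C^{o,e}_0$ in all columns $j\ge0$, for some $o,e\in\mathbb N$;
- an *output row* at some level $\ell$, which has $\kappa$ in a column greater than $\ell$, and from there on has $p$ wherever it has $\bullet$.

The next formulas compare two members. Here $a,b,c,a_1,a_2,a_3$ range over $\Gamma$.

$$\begin{aligned}
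\mathit{diff}&:=L\land\mathop{\bigtriangledown}_{a\ne b}\langle a,b\rangle,\\
\mathit{err}&:=L\land\mathop{\bigtriangledown}_{c\ne\delta(a_1,a_2,a_3)}\big\langle\mathit{up}\land a_1\land\mathsf{EX}(a_2\land\mathsf{EX}a_3),\ \neg\mathit{up}\land\mathsf{EX}c\big\rangle,\\
\theta_1&:=\mathsf{EX}\,\mathsf E\big[\mathit{sp}\,\mathsf U\,\mathsf E[L\,\mathsf U\,\mathit{diff}]\big],\\
\theta_2&:=\mathsf{EX}\,\mathsf E\big[\mathit{sp}\,\mathsf U\,(\langle L\land\mathit{up},\mathit{sp}\rangle\land\mathsf{EX}\,\mathsf E[L\,\mathsf U\,\mathit{err}])\big].
\end{aligned}$$

The formula $\theta_1$ looks for a difference between two rows at the same level. The formula $\theta_2$ looks for a violation of $\delta$ between consecutive levels. Finally, put

$$\begin{aligned}
\theta&:=\mathit{idle}\land\big(\langle\neg\omega,\top\rangle\mathbin{\triangledown}\theta_1\mathbin{\triangledown}\theta_2\big),\\
\gamma&:=\mathit{idle}\land\big(\mathit{one}\mathbin{\triangledown}\mathsf{EX}(\mathit{sp}\land\mathsf{EF}p)\big),\\
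\varphi&:=\Phi(\theta,\gamma).
\end{aligned}$$

We begin with the upper bound on $d_\varphi$. In a framed structure, fix a spine and rows as listed above for every idle state $u\models\omega$. Call the pair $(o,e)$ given by the initial row the *type* of $u$. Call $u$ *sound* if its output row, at level $\ell$, agrees with $C^{o,e}_\ell$ in all columns greater than $\ell$. States that fail $\omega$ are not sound.

**Lemma 8.** *Let $u,u'$ be idle states of a framed structure. If $(u,u')\not\models^s\theta$, then both are sound and they have the same type.*

*Proof.* By Lemma 6, both states satisfy $\omega$, and the pair satisfies neither $\theta_1$ nor $\theta_2$.

Take a row at level $t$ of each of the two fixed spines. The pair can follow the spines to level $t$ and then traverse these rows column by column. Since $\theta_1$ fails, the rows spell the same word. Both spines have rows at every level, so all rows at level $t$ of either spine spell one word $w_t$. In particular, $u$ and $u'$ have the same type $(o,e)$.

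Now let $u$ enter its upper row at level $t$, while $u'$ takes one more step on its spine and then enters its lower row at level $t+1$. From column $t+1$ on, the two members are in the same column. Since $\theta_2$ fails,

$$w_{t+1}(j)=\delta\big(w_t(j-1),w_t(j),w_t(j+1)\big)\qquad\text{for all }j\ge t+2.$$

Induction on $t$ gives $w_t(j)=C^{o,e}_t(j)$ for all $j>t$. This applies in particular to the two output rows. ∎

**Lemma 9.** *$d_\varphi(k)\le P(k)$ for all $k$.*

*Proof.* Let $T\models^a\varphi$ with $1\le|T|\le k$. All members are idle. After deleting the states unreachable from $T$, we may assume that the structure is framed. Take $H$ from Lemma 7(1).

Divide the indices into *groups*. The indices $i$ for which $h_i$ is sound of a given type form one group. Every other index forms a group on its own. By Lemma 8, $(h_i,h_j)\models^s\theta$ whenever $i$ and $j$ lie in different groups.

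Consider a group of sound states of type $(o,e)$. For $i$ in this group, let $\ell$ be the level of the output row of $h_i$. By soundness, $C^{o,e}_\ell$ contains $\kappa$ in a column greater than $\ell$. So that column is $o$, and $M$ announces a vertex $v_i$ of $\Delta_e$ at time $\ell$. Hence

$$v_i\in D_j\ \Longrightarrow\ \text{the output row of }h_i\text{ has }p\text{ in column }o+j.\tag{$*$}$$

There are at most $k$ vertices $v_i$ in the group, so at most $P(k)$ faces cover them. Number these faces from $1$ onwards, and colour $i$ with the number of a face containing $v_i$. Do this for every group of sound states, reusing the colours $1,\dots,P(k)$. Give all remaining indices colour $1$.

Let $I$ be a colour class, and take its nonempty intersections with the groups as blocks. For a singleton block $B$, the team $H_B$ satisfies $\mathit{one}$ and hence $\gamma$. In any other block, all states are sound of one type, and all vertices $v_i$ lie in one face $D_j$. Let these members enter their spines together and proceed to their output rows. They reach column $o+j$ at the same time, and there they satisfy $p$ by $(*)$. So $H_B\models^s\gamma$ in this case too.

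Lemma 7(1) now gives $T_I\models^s\varphi$ for every colour class $I$. ∎

**Lemma 10.** *$d_\varphi(k)\ge P(k)$ for all $k$.*

*Proof.* Fix $e$. Choose $o$ greater than the running time of $M$ on input $1^e$, and write $C_t=C^{o,e}_t$. Choose $N$ such that $C_t(j)=\square$ for all $t$ and all $j\ge N$. For each vertex $v$ of $\Delta_e$, introduce the following states and edges.

- Control states $(v,q)$ of sort $q\in Q$, connected as in the control graph.
- States $s^v_0,\dots,s^v_N$ of sort $\mathit{sp}$, with edges $(v,\mathit{idle})\to s^v_0$ and $s^v_t\to s^v_{\min(t+1,N)}$.
- States $x^{v,y}_{t,j}$ of sort $C_t(j)$, for $0\le t\le j\le N$ and $y\in\{0,1\}$, with edges $s^v_t\to x^{v,y}_{t,t}$ and $x^{v,y}_{t,j}\to x^{v,y}_{t,\min(j+1,N)}$.

Label $x^{v,y}_{t,j}$ with $\mathit{up}$ if $y=1$. Label it with $p$ if $C_t(j)=\bullet$ and $M$ announces $v$ at time $t$. These two propositions hold nowhere else. Finally, add one state of sort $z$ and one unlabelled state, and give every state, including these two, an edge to both.

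The structure is framed. Every row at level $t$ spells $C_t$ in the columns $j\ge t$. This includes the levels $t\ge N$, where these letters are all blank. Every idle state satisfies $\omega$, because announcements occur at times smaller than $o$.

We check that no pair satisfies $\theta$. Such a pair would consist of idle states, and it fails $\langle\neg\omega,\top\rangle$. Idle states have no letter successors, so a witness for $\theta_1$ or $\theta_2$ must first move both members to their spines.

For $\theta_1$, both members must then leave their spines in the same step and remain in letter states. They traverse rows at the same level, so $\mathit{diff}$ never holds.

For $\theta_2$, one member must enter an upper row at some level $t$, and the other must enter a row at level $t+1$ one step later. They then remain in equal columns. The first member satisfies $\mathit{up}$, so it can only take the first role in $\mathit{err}$. The two rows spell $C_t$ and $C_{t+1}$, so $\mathit{err}$ never holds.

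For a nonempty vertex set $U$, let $T(U)=((v,\mathit{idle}))_{v\in U}$. Every idle singleton satisfies $\gamma$, and hence also $\varphi$ by Lemma 7(1). So $T(U)\models^a\varphi$.

Suppose that $T(U)\models^s\varphi$ and $|U|\ge2$. By Lemma 7(2), $T(U)\models^s\mathsf{EF}\gamma$. The only idle team reachable from $T(U)$ is $T(U)$ itself. It therefore satisfies $\gamma$, and so $(s^v_0)_{v\in U}\models^s\mathsf{EF}p$. The paths from $s^v_0$ to $p$-states have exactly the lengths $o+j+1$ with $v\in D_j$. Thus $U\subseteq D_j$ for some $j$, and $U$ is a face. Singletons are faces as well.

Consequently, for any $U$, a partition of $T(U)$ into teams satisfying $\varphi$ has at least $\mathrm{cov}_{\Delta_e}(U)$ parts. Taking the maximum over $e$ and over $U$ with $|U|\le k$ proves the lemma. ∎

The construction of $\varphi$ is effective, so Lemmas 9 and 10 complete the proof of Theorem 5.

### D. Growth Rates

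We can now prove a converse of Lemma 2.

**Theorem 11.** *For every admissible function $f$ there is a CTL formula $\varphi$ such that*

$$\tfrac12f(k)\le d_\varphi(k)\le2f(k)\qquad\text{for all }k\ge1.$$

*Proof.* Enumerate the pairs $(n,t)$ with $1\le t\le f(n)$. Subadditivity gives $t\le n$. For each pair, take the complex on $n$ vertices whose faces are the sets of size at most $r=\lceil n/t\rceil$. Let $P$ be the profile of this computable sequence.

Since $r\le2n/t$, covering all $n$ vertices takes at least $t/2$ faces. The choice $n=k$, $t=f(k)$ gives $P(k)\ge f(k)/2$.

Now take any of these complexes and a set of $m$ vertices, where $1\le m\le\min(k,n)$. We have

$$t\le f(n)\le\lceil n/m\rceil f(m)\le\frac{2n}{m}f(m).$$

The set is therefore covered by $\lceil m/r\rceil\le\lceil mt/n\rceil\le2f(m)\le2f(k)$ faces. So $P(k)\le 2f(k)$, and Theorem 5 applies. ∎

For example, $\lceil k/(1+\ln k)\rceil$ is admissible. So is every computable nondecreasing integer function $f$ with $f(1)=1$ and $f(2k)\le f(k)+1$, since then $f(k+l)\le f(\max(k,l))+1$. This yields the rates $\log k$, $\log^*k$, and inverse Ackermann.

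**Corollary 12.** *Let $0\le\alpha\le1$. There is a formula $\varphi$ with $d_\varphi(k)=\Theta(k^\alpha)$ if and only if $\alpha$ is lower semicomputable.*

*Proof.* If $\alpha$ is lower semicomputable, then $\lceil k^\alpha\rceil$ is admissible, and Theorem 11 applies. Conversely, let $d_\varphi(k)=\Theta(k^\alpha)$, and fix an integer $c$ with $d_\varphi(k)\le ck^\alpha$ for all $k$. Then

$$\alpha=\sup_{k\ge2}\frac{\log(d_\varphi(k)/c)}{\log k},$$

which is lower semicomputable by Lemma 2. ∎

In particular, the exponent of a fixed CTL formula can be a noncomputable real.

## VI. Complexity Results

We consider three decision problems. In each, the input is a CTL formula $\varphi$.

| Problem | Question |
|---|---|
| FLAT | Is $d_\varphi(k)=1$ for all $k$, that is, do the two semantics agree on $\varphi$? |
| BOUNDED | Is $d_\varphi$ bounded? |
| TIGHT | Is $d_\varphi(k)=k$ for all $k$? |

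**Theorem 13.** *FLAT is $\Pi^0_1$-complete, BOUNDED is $\Sigma^0_2$-complete, and TIGHT is $\Pi^0_2$-complete.*

*Proof.* By the proof of Lemma 2, the relation $d_\varphi(k)\ge m$ is r.e. in $(\varphi,k,m)$. The three questions can be written as

$$\forall k\ \neg(d_\varphi(k)\ge2),\qquad\exists m\,\forall k\ \neg(d_\varphi(k)\ge m),\qquad\forall k\ d_\varphi(k)\ge k.$$

This gives the upper bounds.

Given an index of an r.e. set $A$, let $A_e$ be the finite part of $A$ enumerated within $e$ steps. Let $\Delta_e$ have $1+|A_e|$ vertices and only faces of size at most one. Theorem 5 effectively yields a formula with

$$d_\varphi(k)=\min(k,1+|A|).$$

This formula belongs to FLAT, BOUNDED, or TIGHT exactly when $A$ is empty, finite, or infinite, respectively. ∎

**Corollary 14.** *There is no computable function $b$ such that $d_\varphi(k)\le b(|\varphi|)$ for all $k$ whenever $d_\varphi$ is bounded.*

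*Proof.* Such a function would place BOUNDED in $\Pi^0_1$. ∎

## VII. Future Work

Theorem 5 classifies $d_\varphi$, and it does not classify $\mathrm{size}_\varphi$. Indeed, the formulas built in its proof are classically equivalent to the flat formula $\mathit{idle}\land\mathsf{AG}\,\mathit{frame}$. For $\mathrm{size}_\varphi$ we have seen the three rates $1$, $\log k$, and $k$. We do not know whether there are others.

The return property in Lemma 7 depends on the finiteness of the structure, and our construction also depends on branching. It would be interesting to determine the possible functions $d_\varphi$ over infinite structures, and for finite teams of traces.

## VIII. Conclusion

The translation from asynchronous to synchronous team semantics by $k$ disjuncts is optimal in the worst case, even among translations of arbitrary shape. For individual formulas over finite structures, the number of disjuncts can drop to any admissible rate, and no other rates occur. It is undecidable whether, for a given formula, any disjunct can ever be saved.

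## References

[1] K. Chatterjee and L. Doyen. Computation tree logic for synchronization properties. ICALP 2016. arXiv:1604.06384.

[2] A. Durand, J. Kontinen, W. Mérian, and J. Väänänen. The flattening operator in team-based logics. arXiv:2505.21149, 2025.

[3] L. Hella, K. Luosto, K. Sano, and J. Virtema. The expressive power of modal dependence logic. Advances in Modal Logic, 2014. arXiv:1406.6266.

[4] L. Hella, K. Luosto, and J. Väänänen. Dimension in team semantics. arXiv:2304.03354, 2023.

[5] M. Hochman and T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Annals of Mathematics* 171, 2010.

[6] W. Hodges. Compositional semantics for a language of imperfect information. *Logic Journal of the IGPL* 5, 1997.

[7] Jarmo Kontinen. Coherence and computational complexity of quantifier-free dependence logic formulas. *Studia Logica* 101, 2013.

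[8] A. Krebs, A. Meier, and J. Virtema. A team based variant of CTL. TIME 2015. arXiv:1505.01964.

[9] A. Krebs, A. Meier, J. Virtema, and M. Zimmermann. Synchronous team semantics for temporal logics. arXiv:2409.18667, 2024.

[10] M. Lück and M. Vilander. On the succinctness of atoms of dependency. arXiv:1903.02344, 2019.

[11] G. L. Peterson and J. H. Reif. Multiple-person alternation. FOCS 1979.

[12] A. Pnueli and R. Rosner. Distributed reactive systems are hard to synthesize. FOCS 1990.

[13] R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.

[14] J. Virtema, J. Hofmann, B. Finkbeiner, J. Kontinen, and F. Yang. Linear-time temporal logic with team semantics: expressivity and complexity. FSTTCS 2021. arXiv:2010.03311.
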